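\documentclass[oneside,american]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb}
\usepackage{babel}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Gal}{Gal}

\begin{document}
\title[An Abel--Ruffini theorem for sampling]{An Abel--Ruffini theorem for uniformly efficient closed-form samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ulrich--Wood sampler is tuned by solving a quadratic equation, and its expected cost is bounded over all concentrations. This paper relates the existence of such samplers to solvability by radicals. We count every operation, set-up included, in a real-number model with arithmetic, $\exp$, $\log$ and restricted trigonometric functions, but without truncation or a root-finder. A univariate exponential family with rational score, a base density of power type and interior modes has an exact generator of uniformly bounded expected cost if and only if the Galois group of its mode equation is solvable. The obstruction extends to higher dimensions: the Fisher--Bingham family on $\Sph^n$ has such a generator only for $n=1$. For unsolvable families which are regular on a compact interval, and generators whose output is radical in the parameter, the optimal cost at concentration $\kappa$ has order $\log\log\kappa$. Finally, an explicit bivariate family has no generator of bounded expected cost even when set-up is free.
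\end{abstract}

\maketitle

\section{The closed-form sampling problem}

Under the von Mises--Fisher law on $\Sph^n$ with concentration $\kappa$, the component along the mean direction has density proportional to $e^{\kappa t}(1-t^2)^{n/2-1}$ on $(-1,1)$. The sampler of Ulrich and Wood \cite{Ulrich,Wood} draws the corresponding component $B$ of a uniform point and proposes $(B+t_0)/(1+t_0B)$, where $t_0\in[0,1)$ solves
\begin{equation}\label{eq:UW}
\kappa(1-t^2)-nt=0.
\end{equation}
Power \cite{Power} proved that its acceptance probability is at least $\sqrt{e/(2\pi)}$. Because \eqref{eq:UW} is quadratic, the tuning also takes a fixed number of operations. The whole expected cost is therefore bounded in $\kappa$. This is the guarantee needed in a Gibbs sampler, where the parameter changes at every draw.

Such \emph{uniformly fast} generators have mostly been found one family at a time; see \cite{Devroye} and, more recently, \cite{GIG,DH,Greaves}. Universal constructions, such as those in \cite{Devroye,DevroyeAC}, take the mode as an input. We ask which families have a uniformly fast generator when nothing is supplied but the parameter.

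In one dimension we answer this for the following class. Let $I$ be an open interval, possibly unbounded, and let
\begin{equation}\label{eq:family}
p_\theta(x)\propto\exp\left(\theta^\top T(x)\right)h(x),\qquad T'=w\cdot(P_1,\dots,P_k),\qquad h(x)=\prod_j|x-b_j|^{\gamma_j}.
\end{equation}
Here $w$ is a real rational function without zeros or poles in $I$, and the $P_i$ are linearly independent real polynomials with no common complex zero. The product is finite, with $b_j\in\C\setminus I$ and $\gamma_j\in\R$. The parameter ranges over the set $\Theta\subset\R^k$ where the density is integrable, assumed non-empty. We say that the family has \emph{interior modes} if, for all $\theta$ in some non-empty open set, the limits of $\theta^\top T$ at both ends of $I$ are smaller than its supremum. The \emph{mode polynomial} is
\[
P_\theta(x)=\theta_1P_1(x)+\dots+\theta_kP_k(x).
\]
The class contains the gamma, beta, generalised inverse Gaussian and Pearson~IV families. For $T=(t,\frac12\log(1-t^2))$, $h=(1-t^2)^{-1}$ and $\theta=(\kappa,n)$, the mode polynomial is the left side of \eqref{eq:UW}.

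In the model described below, a family \eqref{eq:family} with interior modes has a uniformly fast generator exactly when $P_\theta$ has a solvable Galois group over $\C(\theta)$ (Theorem~\ref{thm:one}). The necessity of solvability is not confined to one dimension, or to exact sampling (Theorem~\ref{thm:obstruction}). We use it to classify three families of directional statistics (Theorem~\ref{thm:directional}). Theorem~\ref{thm:free} gives a bivariate example for which no precomputation helps.

It is classical that an algebraic function with unsolvable Galois group is not elementary \cite{Khovanskii}, and Galois theory has been used to exclude exact solutions of optimisation problems \cite{Bajaj}. These facts do not constrain a sampler, which only has to come close to the mode. Renegar \cite{Renegar} showed that approximating polynomial zeros to accuracy $\varepsilon$ takes order $\log\log(1/\varepsilon)$ arithmetic operations. His lower bound allows neither radicals nor logarithms, and already applies to quadratics. The sampling lower bound of Chewi et al.\ \cite{Chewi}, also doubly logarithmic, counts queries to an unknown density. Here the density is known, and the main task is to show that the Abel--Ruffini obstruction survives passage to a limit (Theorem~\ref{thm:limit}).

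\subsection{Elementary generators}

An \emph{elementary generator} is a program operating on real numbers. Each of the following steps has unit cost:
\begin{itemize}
\item reading a constant or a coordinate of $\theta$, or drawing a $\mathsf{Unif}(0,1)$ variable;
\item applying $+$, $-$, $\times$, $\div$, $\exp$, $\log$ or $\arctan$, or applying $\sin$ or $\cos$ to an argument in $[-\pi,\pi]$;
\item branching on whether a computed number is positive.
\end{itemize}
It is \emph{uniformly fast} if its output has law $p_\theta$ and its expected cost is bounded over $\Theta$. Roots of complex numbers take a bounded number of steps. A \emph{formula} $E(a,c)$ is a fixed sequence of the listed operations, without draws or branches, applied to a variable $a$ and a vector $c$ of real constants.

This is essentially the model of \cite{Devroye} with truncation removed. Some restriction of this kind is necessary. With powers and unit-cost truncation of unbounded numbers, every Kalm\'ar-elementary integer function can be evaluated in a fixed number of steps \cite{Mazzanti}, and this includes computing arbitrarily many digits of a polynomial root. Unrestricted $\sin$ and $\cos$ would reintroduce truncation through $\arctan\circ\tan$. On bounded ranges, truncation can be done by branching.

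A generator is \emph{radical} if, along each computation path, its output is obtained from $\theta$ and from quantities not involving $\theta$ using only arithmetic and complex roots of order at most some fixed $q$. Its tests may use all the operations. For fixed $n$, the Ulrich--Wood sampler is radical.

Our lower bounds allow two further liberties. A branch may ask \emph{any} Borel yes/no question about $\theta$ and the variables drawn so far, so acceptance tests may involve normalising constants or special functions. Also, the program and its constants may be chosen afresh for each value of the concentration $\kappa$.

\subsection{Limits of elementary formulas}

\begin{thm}\label{thm:limit}
Let $P\in\C[a,z]$ be irreducible over $\C(a)$, with unsolvable Galois group $G$. Let $J$ be a compact interval on which its leading coefficient and discriminant do not vanish, and let $\xi$ be a continuous root on $J$. For a formula $E$, put
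\[
S(c,\varepsilon)=\{a\in J:\ E(a,c)\text{ is defined and }|E(a,c)-\xi(a)|\le\varepsilon\}.
\]
\begin{enumerate}
\item[(i)] The Lebesgue measure of $S(c,\varepsilon)$ tends to zero with $\varepsilon$, uniformly in $c$.
\item[(ii)] Suppose that $E$ consists of at most $s\ge1$ arithmetic operations and complex roots of order at most $q$. If $S(c,\varepsilon)$ has measure at least $2^{-s}$, then $\varepsilon\ge\exp(-C^s)$, where $C$ depends only on $P$, $J$ and $q$.
\end{enumerate}
\end{thm}

\begin{proof}
The constants may diverge as $\varepsilon\to0$, so intermediate quantities in $E$ need not converge. We keep track of their sizes with a valuation.

\emph{A field of germs.} Below, ``definable'' refers to the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{DM}, in which every formula is definable jointly in $(a,c)$. We use monotonicity, cell decomposition, uniform finiteness and definable choice \cite{vdD}.

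Fix $a_0\in\R$. Identify two definable complex-valued functions of $(a,t)$ if they agree on a set
\[
\{a_0<a<a_1,\ t>t_0(a)\},\qquad a_1>a_0,\quad t_0\text{ definable}.
\]
Every definable subset of the plane contains or misses a set of this form. The germs therefore form a field $\K$, which is algebraically closed by definable choice. It carries the derivation $y'=\partial y/\partial a$. Let $\cC=\{y\in\K:y'=0\}$.

Let $\cO$ consist of the germs for which $\bar y(a)=\lim_{t\to\infty}y(a,t)$ is finite for all $a$ just to the right of $a_0$. By monotonicity, $\cO$ is a valuation ring with residue map $y\mapsto\bar y$. Write $v$ for its valuation, so that $v(y)>0$ means $\bar y=0$. We claim that
\begin{equation}\label{eq:commute}
y\in\cO\quad\Longrightarrow\quad y'\in\cO\ \text{ and }\ \overline{y'}=(\bar y)'.
\end{equation}
It suffices to treat real $y$ with $\bar y=0$. If the claim failed, then after a change of sign we would have $y'(a,t)>\eta>0$ for all $a$ in some interval and all $t>t_1(a)$, with $t_1$ definable. On a subinterval $[\alpha,\beta]$ the function $t_1$ is bounded. Then $y(\beta,t)-y(\alpha,t)\ge\eta(\beta-\alpha)$ for large $t$, contradicting $\bar y=0$.

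\emph{The tower of a formula.} Suppose that (i) fails. The sets $S(c,\varepsilon)$ have boundedly many components. Along a sequence $\varepsilon\to0$, with suitable constants, they therefore contain a common open interval $J'$. Definable choice gives $c(t)$ with $J'\subset S(c(t),1/t)$ for all $t>0$. Take $a_0\in J'$ and regard $E=E(a,c(t))$ as an element of $\K$. Then
\begin{equation}\label{eq:close}
v(E-\xi)>0.
\end{equation}
Following the operations of $E$ gives differential subfields
\begin{equation}\label{eq:tower}
\cC(a)=K_0\subset\dots\subset K_r\ni E,\qquad K_j=K_{j-1}(\tau_j),\qquad\tau_j'=A_j\tau_j+B_j,
\end{equation}
where $A_j,B_j\in K_{j-1}$ and one of them is zero. Indeed, each $\tau_j$ can be taken to be $e^u$, $e^{iu}$, $\log u$ or $\arctan u$ with $u\in K_{j-1}$.

Let $F\subset\K$ be generated over $\C(a)$ by the roots of $P$. Its elements do not depend on $t$, so its non-zero elements have valuation zero. Let $H$ be the last term of the derived series of $G=\Gal(F/\C(a))$. It is non-trivial, normal in $G$, and equal to its own commutator subgroup.

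\emph{The Galois action.} By \eqref{eq:commute}, elements of $\cC\cap\cO$ have residues in $\C$. Hence, if $f_i\in F$ are linearly independent over $\C$ and $c_i\in\cC$,
\[
v\Big(\sum_ic_if_i\Big)=\min_iv(c_i).
\]
Thus $\cC$ and $F$ are linearly disjoint over $\C$, the group $\Gal(K_0F/K_0)$ is $G$, and $G$ preserves $v$ on $K_0F$.

We check by induction that $\Gal(K_jF/K_j)\supset H$. A transcendental $\tau_j$ leaves the group unchanged. Suppose that $\tau_j$ is algebraic of degree $d$. Its conjugates satisfy the same differential equation. If $A_j=0$, then $\tau_j-\operatorname{Tr}(\tau_j)/d\in\cC$, so $K_j=K_{j-1}$. If $B_j=0$, then $\tau_j^d$ is a $\cC$-multiple of its norm, so $K_j/K_{j-1}$ is cyclic. The group is then replaced by a normal subgroup with cyclic quotient, which still contains $H=[H,H]$.

Consequently $H$ acts on $K_rF$ and fixes $K_r$. The action commutes with differentiation, because a derivation extends uniquely to an algebraic extension.

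\emph{Invariance of the valuation.} Assume that $H$ preserves $v$ on $M=K_{j-1}F$, and drop the index $j$. We show that $H$ preserves $v$ on $M(\tau)$. Otherwise there is a polynomial expression $Q\in M[\tau]$ for which $v(\sigma Q)$ varies with $\sigma\in H$. Choose one of least degree $d$. Then $d\ge1$, and we may take $Q$ monic. Replacing $Q$ by a conjugate, we may suppose that
\[
v(Q)>v(R)=\min_{\sigma\in H}v(\sigma Q),\qquad R=\rho Q,\quad\rho\in H.
\]
The operator $Dy=y'-dAy$ commutes with $H$, and $DQ$ has degree less than $d$. Hence $v(D\sigma Q)$ does not depend on $\sigma$. The elements $y_\sigma=\sigma Q/R$ lie in $\cO$ and satisfy
\begin{equation}\label{eq:quot}
y_\sigma'=\frac{D\sigma Q}{R}-y_\sigma\frac{DR}{R}.
\end{equation}
Take $\sigma=1$. Since $v(y_1)>0$ and $v(DQ)=v(DR)$, the right side has valuation $v(DR/R)$. The left side has positive valuation by \eqref{eq:commute}. Thus $v(DR/R)>0$, and \eqref{eq:quot} gives $v(y_\sigma')>0$ for every $\sigma$. By \eqref{eq:commute} again, each $\bar y_\sigma$ is a complex number $c_\sigma$, with $c_1=0$ and $c_\rho=1$.

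The element $\sigma Q-Q-c_\sigma(\rho Q-Q)$ has degree less than $d$ and valuation greater than $v(R)$. By the minimality of $d$, its image under any $\omega\in H$ has the same valuation. Dividing that image by $R$ and taking residues gives
\[
c_{\omega\sigma}=\alpha_\omega(c_\sigma),\qquad\alpha_\omega(z):=c_\omega+(c_{\omega\rho}-c_\omega)z.
\]
An affine map is determined by its values at $c_1$ and $c_\rho$. So $\omega\mapsto\alpha_\omega$ is a homomorphism from $H$ to the affine group of $\C$. That group is solvable, so the homomorphism is trivial. But $\alpha_\rho(0)=1$, a contradiction.

\emph{Conclusion of (i).} By induction, $H$ preserves $v$ on $K_rF$. It fixes $E$, so \eqref{eq:close} gives $v(E-\sigma\xi)>0$ for all $\sigma\in H$. Hence $v(\xi-\sigma\xi)>0$, which forces $\sigma\xi=\xi$. This is impossible, since a non-trivial normal subgroup of a transitive permutation group has no fixed point.

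\emph{Degrees of radical formulas.} We turn to (ii), with implied constants depending on $P$, $J$ and $q$. Away from finitely many points, $E(\cdot,c)$ is locally an algebraic function lying in a radical extension of $\C(a)$. Count a complex root and its conjugate as two radicals. Then the extension has degree at most $q^{2s}$, and there are at most $q^{2s}$ choices of branches. The height of an algebraic function, that is, the ratio of the degrees of its minimal polynomial in $a$ and in $z$, is subadditive under arithmetic and is not increased by roots. So the height of $E$ is at most $4^s$.

Put $N=C_0^s$ with $C_0$ a large constant. We obtain an irreducible $R\in\C[a,z]$ of total degree at most $N$, with solvable Galois group, such that $R(a,\cdot)$ has a root within $\varepsilon$ of $\xi(a)$ for all $a$ in a set $S'\subset J$ of measure at least $1/N$.

For each $\zeta\in\C$, the resultant in $z$ of $P(a,z)$ and $R(a,z+\zeta)$ is a polynomial in $a$ of degree $O(N)$. It is non-zero, because the two irreducible polynomials have different Galois groups. Let $\Sigma$ consist of its zeros for $\zeta=0$, together with the zeros of the leading coefficients and discriminants of $P$ and $R$. Then $|\Sigma|=O(N^2)$.

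On a disc of radius $\delta$ avoiding $\Sigma$, any difference $f$ between a root of $R$ and a root of $P$ is analytic and zero-free, and takes each value $O(N)$ times. The image of $\log f$ therefore contains no disc of radius larger than $O(N)$. By Bloch's theorem,
\begin{equation}\label{eq:bloch}
|f'/f|=O(N/\delta)\quad\text{at distance at least $\delta$ from $\Sigma$.}
\end{equation}

\emph{Continuation to another root.} Choose $a_*\in S'$ at distance at least $N^{-4}$ from $\Sigma$. Take polygonal loops at $a_*$ which generate the monodromy group $G$ of $P$. By first travelling along $J$ to a fixed point, we can bound their number, their lengths and their numbers of vertices, and keep them a fixed distance from the singular points of $P$.

Move the vertices other than $a_*$, one at a time and within small discs of fixed radius, so that each vertex is at least $N^{-4}$ from $\Sigma$ and each edge is at least $N^{-7}$ from $\Sigma$. This is possible because, seen from a neighbouring vertex already placed, each point of $\Sigma$ excludes a sector of angle $O(N^{-3})$. The total excluded area is $O(1/N)$.

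The free group on these loops acts on the roots of $R$ through a solvable group. The kernel of that action has a non-trivial normal image in $G$, and so moves $\xi(a_*)$ to another root $\tilde\xi$. Let $z_*$ be a root of $R(a_*,\cdot)$ within $\varepsilon$ of $\xi(a_*)$. The pairs $(z_*,\xi(a_*))$ and $(z_*,\tilde\xi)$ lie in a single orbit, of size $O(N)$, so a word of length $O(N)$ joins them. Integrating \eqref{eq:bloch} along this word gives
\[
|z_*-\tilde\xi|\le\varepsilon\exp\left(O(N^9)\right).
\]
The roots of $P$ are uniformly separated on $J$. Hence $\varepsilon\ge\exp(-O(N^9))$, which proves (ii).
\end{proof}

\subsection{The Galois obstruction}

Let $(p_\theta)_{\theta\in\Theta}$ be any measurable family of laws on a Euclidean space. Consider parameters $\theta_0+\kappa\theta(a)\in\Theta$, where $\kappa\ge1$ and $\theta(a)$ is a polynomial curve on a non-degenerate compact interval $J$. Say that these parameters \emph{locate} $P\in\C[a,z]$ if there is a real polynomial $g(a,x)$ such that, for each $a\in J$,
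\[
\Delta=\min\{|g(a,X)-z|:P(a,z)=0\},\qquad X\sim p_{\theta_0+\kappa\theta(a)},
\]
tends to zero in probability as $\kappa\to\infty$. They do so \emph{at a polynomial rate} if the same holds for $\kappa^\gamma\Delta$, for some fixed $\gamma>0$.

\begin{thm}\label{thm:obstruction}
Suppose that the parameters $\theta_0+\kappa\theta(a)$ locate a polynomial which is irreducible over $\C(a)$ and has unsolvable Galois group. Consider an elementary generator whose output is within total variation distance $1/2$ of the target at these parameters. Let $M(\kappa)$ be the supremum of its expected cost over $a\in J$. Then
\[
M(\kappa)\longrightarrow\infty\qquad\text{as }\kappa\to\infty.
\]
If the rate is polynomial and the generator is radical, then $M(\kappa)\ge c\log\log\kappa$ for some $c>0$ and all large $\kappa$.
\end{thm}

\begin{proof}
Shrink $J$ so that Theorem~\ref{thm:limit} applies to each of the $m$ roots of $P$, and draw $a$ uniformly from $J$. By dominated convergence, there are $\varepsilon_\kappa\to0$ with $\mathbf{P}(\Delta>\varepsilon_\kappa)\to0$. Suppose that $M(\kappa)$ is finite and put $s=\lceil4M(\kappa)\rceil$. The generator takes more than $s$ steps with probability at most $1/4$. For large $\kappa$, it therefore has probability at least $1/8$ of stopping within $s$ steps at a point where $g$ is within $\varepsilon_\kappa$ of a root.

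There are at most $2^s$ such computation paths, each using at most $s$ uniforms. By Fubini's theorem, we can fix one path, one root $\xi$ and the values of the uniforms so that this event occurs on a set of $a$ of measure at least $|J|2^{-s}/(8m)$. Along that path, the value of $g$ is a formula $E(a,c)$ with $s+O(1)$ operations. Its constants include $\kappa$ and the uniforms. The tests play no part in it.

If $M(\kappa)$ stayed bounded along a sequence $\kappa\to\infty$, only finitely many formulas could occur, contradicting Theorem~\ref{thm:limit}(i). In the radical case take $\varepsilon_\kappa=\kappa^{-\gamma}$. Theorem~\ref{thm:limit}(ii) then gives $\gamma\log\kappa\le C^{s+O(1)}$.
\end{proof}

Two standard facts allow the Galois group to be identified.
\begin{enumerate}
\item[(B)] Restricting a polynomial over $\C(\theta)$ to a generic affine line of parameters preserves its Galois group. This is Bertini's theorem applied to the Galois cover \cite[Th\'eor\`eme 6.3]{Jouanolou}. Genericity is a Zariski-open condition, so the line can be taken real and passing through any given open subset of $\R^k$.
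\item[(U)] Let $P_1,\dots,P_k$, $k\ge3$, be linearly independent polynomials without a common zero, of maximal degree $m$. If $x$ is a rational function of their ratios, then $\sum_i\theta_iP_i$ has Galois group $S_m$ over $\C(\theta)$. This is the uniform position lemma for the curve $[P_1:\dots:P_k]$ \cite[Chapter III, \S1]{ACGH}.
\end{enumerate}

\subsection{Uniform efficiency in one dimension}

\begin{thm}\label{thm:one}
Consider a family \eqref{eq:family} with interior modes, and let $G$ be the Galois group of $P_\theta$ over $\C(\theta)$.
\begin{enumerate}
\item[(i)] The family has a uniformly fast elementary generator if and only if $G$ is solvable.
\item[(ii)] Suppose also that $I$ is bounded and that $w$ and $h$ have no zeros or singularities on its closure. Among exact radical generators, the optimal worst-case expected cost over $|\theta|\le\kappa$ is bounded if $G$ is solvable, and has exact order $\log\log\kappa$ otherwise.
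\end{enumerate}
\end{thm}

\begin{proof}
Write $\varphi=\theta^\top T$ and $m=\max_i\deg P_i$. Constants in this proof depend only on the family.

\emph{The lower bounds.} The polynomial $P_\theta$ is linear in $\theta$ with coprime coefficients, and is therefore irreducible over $\C(\theta)$. By (B), there is a real segment $\theta(a)$, inside the open set where modes are interior, along which $P_{\theta(a)}$ is irreducible with group $G$. Fix $\theta_0\in\Theta$. Since $\theta(a)^\top T$ is bounded above, $\theta_0+\kappa\theta(a)\in\Theta$. As $\kappa\to\infty$, the law concentrates on the maximisers of $\theta(a)^\top T$, which are roots of $P_{\theta(a)}$.

In case (ii), $\theta(a)^\top T$ falls short of its maximum by at least $c_a\delta^{m+1}$ at distance $\delta$ from the maximisers, for some $c_a>0$. The rate is then polynomial, with $\gamma=1/(m+2)$. Both lower bounds follow from Theorem~\ref{thm:obstruction}.

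\emph{Computing the roots.} Let $G$ be solvable. A generic solution by radicals may fail at special parameters, which we handle as follows. Let $V\ne\{0\}$ be an irreducible subvariety of $\C^k$. Its local ring is regular, so it is dominated by a valuation ring of $\C(\theta)$ with residue field $\C(V)$. Extend this valuation to the splitting field of $P_\theta$. The residue extension is Galois, and its group is a subquotient of $G$ \cite[\S5.2]{EP}. The roots of $P_\theta$ restricted to $V$ are residues of roots of $P_\theta$, so they are expressible by radicals over $\C(V)$. These expressions are valid off a proper subvariety of $V$.

By induction on dimension, finitely many expressions cover all $\theta\ne0$. Evaluate them all, with every choice of branches, skipping divisions by zero. Keep the values which are roots of $P_\theta$, and find their multiplicities from its derivatives. This factorises $P_\theta$ in a bounded number of steps.

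\emph{Logarithmic coordinates.} List the roots of $P_\theta$ (none if $\theta=0$), the zeros and poles of $w$, the $b_j$ and the point $0$ as $r_1,\dots,r_D$, with repetitions. Then $D$ is bounded and
\[
\varphi'(x)=A_0\prod_i(x-r_i)^{m_i},\qquad h(x)=\prod_i|x-r_i|^{\gamma_i},\qquad m_i\in\{0,\pm1\},
\]
where $\gamma_i=0$ for entries not coming from $h$. Cut $I$ at the points $\operatorname{Re}r_i$ and at the midpoints between them. On a resulting interval, let $b$ be the nearest of the $\operatorname{Re}r_i$. By symmetry suppose that $x>b$. Put $y=\log(x-b)$ and $\rho_i=r_i-b$, and cut again wherever $e^y=|\rho_i|$.

On each piece, call $r_i$ \emph{near} if $|\rho_i|\le e^y$, and \emph{far} otherwise. Write
\[
x-r_i=\begin{cases}e^y(1-\epsilon_i),&\epsilon_i=\rho_ie^{-y}\quad\text{(near)},\\-\rho_i(1-\epsilon_i),&\epsilon_i=e^y/\rho_i\quad\text{(far)}.\end{cases}
\]
Since $|x-r_i|\ge e^y$, we have $1/2\le|1-\epsilon_i|\le2$. Also $\int|\epsilon_i|\,\dd y\le1$ over the piece. Conjugate roots are near or far together. Hence
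\[
\frac{\dd\varphi}{\dd y}=Ae^{jy}u(y),\qquad2^{-D}\le u\le2^D,\qquad\int|u-1|\,\dd y\le C,
\]
with a known real $A$ and a known integer $j$, $|j|\le D+1$. The unnormalised density $e^\varphi he^y$ of $y$ is within a bounded factor of $e^\psi$, where
\[
\psi=\varphi+\beta y+\sum_{\text{far}}\gamma_i\log|\rho_i|,\qquad\beta=1+\sum_{\text{near}}\gamma_i.
\]

\emph{The envelope.} Put $\lambda(y)=|A|e^{jy}$ and $\Lambda=2^{D+1}(|\beta|+1)$. Cut once more if $\lambda$ crosses $\Lambda$.

Suppose that $\lambda\le\Lambda$ on a piece. If $j\ne0$, the variation of $\varphi$ is bounded by a constant. If $j=0$, the same is true of $\varphi-Ay$. In both cases $e^\psi$ is within a bounded factor of an exponential function of $y$, which we calibrate at one interior point.

Suppose instead that $\lambda\ge\Lambda$. Then $\psi'$ has constant sign, $|\psi'|\ge1$, and $|\psi'|$ is within a bounded factor of $\lambda$. The end $y_0$ at which $\psi$ is largest is finite, by integrability. Put $t=|y-y_0|$ and $\lambda_0=\lambda(y_0)$. For constants $0<c_1<C_1$,
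\begin{align*}
c_1\lambda_0t\le\psi(y_0)-\psi(y)&\le C_1\lambda_0t&&(t\le1),\\
\psi(y_0)-\psi(y)&\ge c_1\lambda_0+t-1&&(t\ge1).
\end{align*}
The two lower bounds define an envelope for $e^\psi$ on the piece. Its part on $t\le1$ has at most $C_1/c_1$ times the mass of $e^\psi$. Its part on $t\ge1$, if present, has no more mass than the first part, because $e^{-c_1\lambda_0}\le\int_0^1e^{-c_1\lambda_0t}\,\dd t$.

Altogether we have an envelope with bounded rejection constant, made of boundedly many truncated exponentials in logarithmic coordinates. Each is integrated and inverted in closed form. The acceptance test is elementary, since $T$ is an integral of a rational function. This proves (i).

\emph{A radical proposal on a compact interval.} In case (ii) we may assume $\theta\ne0$, and we take $\kappa=3+|\theta|$. For $x\in\bar I$ define the local scale
\[
\ell(x)=\min\Big\{|I|,\ \min_{0\le j\le m}|P_\theta^{(j)}(x)|^{-1/(j+1)}\Big\}\ge c_0/\kappa.
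\]
Taylor's formula gives, for $x,x'\in\bar I$,
\begin{equation}\label{eq:scale}
|x'-x|\le\ell(x)\quad\Longrightarrow\quad\ell(x')\ge\ell(x)/e,\qquad|\varphi(x')-\varphi(x)|\le C.
\end{equation}
In particular, $e^{\varphi(x)}\ell(x)\le C\int_Ie^\varphi h$ for every $x$.

From any $x$, move uphill until reaching an endpoint or a root $x_0$ of $P_\theta$, and put $t=|x-x_0|$. Equivalence of norms on polynomials of degree at most $m$ gives
\[
\varphi(x_0)-\varphi(x)\ge c\max_j|P_\theta^{(j)}(x_0)|t^{j+1}\ge c\left(t/\ell(x_0)-1\right).
\]
Let $Z\subset\bar I$ be a set of bounded size which contains the endpoints and comes within $c_0/\kappa$ of every root in $\bar I$. By \eqref{eq:scale}, after adjusting constants,
\[
e^{\varphi(x)}h(x)\le C\sum_{z\in Z}\exp\left(\varphi(z)-c|x-z|/\ell(z)\right),
\]
and the right side has integral at most $C'\int_Ie^\varphi h$. A draw from this envelope has the form $z\pm\ell(z)W/c$, with $W\sim\mathsf{Exponential}(1)$. The mixture weights enter only through tests.

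If $G$ is solvable, $Z$ is found by radicals at bounded cost. In general we use Renegar's algorithm \cite{Renegar}. For a polynomial of fixed degree with all roots in a fixed disc, it approximates every root to within $\varepsilon$ using $O(\log\log(1/\varepsilon))$ arithmetic operations and comparisons. Among $m+1$ fixed real points outside $\bar I$, choose $x_*$ maximising $|P_\theta(x_*)|$. The leading coefficient of $z^mP_\theta(x_*+1/z)$ is then comparable to its largest coefficient, so its roots lie in a fixed disc. Approximate them to within a small multiple of $1/\kappa$, take the non-zero real parts, transform back, and project onto $\bar I$. With the endpoints, this gives $Z$ in $O(\log\log\kappa)$ steps.
\end{proof}

For example, the family $\exp(\theta_1x+\theta_2x^2-\theta_3x^4)$ on $\R$ has a uniformly fast elementary generator. The family $\exp(\theta_1x+\theta_2x^2-\theta_3x^6)$ has none, since its group is $S_5$ by (U).

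\subsection{Directional distributions}

The following are standard extensions of the von Mises--Fisher family. Densities are taken relative to the uniform measure, $A$ is symmetric, and the generator receives the displayed coefficients as input.

\begin{thm}\label{thm:directional}
A uniformly fast elementary generator exists for
\begin{enumerate}
\item[(a)] the generalised von Mises family $\exp\big(\sum_{j=1}^r(\alpha_j\cos j\omega+\beta_j\sin j\omega)\big)$ on $\Sph^1$ if and only if $r\le2$;
\item[(b)] the Fisher--Bingham family $\exp(2b^\top x+x^\top Ax)$ on $\Sph^n$ if and only if $n=1$;
\item[(c)] the Bingham family $\exp(x^\top Ax)$ on $\Sph^n$ if and only if $n\le3$.
\end{enumerate}
The negative statements persist if a total variation error of $1/2$ is allowed and, in (b), if $A$ is diagonal. In each negative case, radical generators have worst-case expected cost at least of order $\log\log\kappa$ over parameters of norm at most $\kappa$. In (a) this order is attained.
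\end{thm}

\begin{proof}
\emph{The circle.} The coordinate $x=\tan(\omega/2)$ is related to the unit vector by arithmetic in both directions. It puts (a) in the form \eqref{eq:family}, with $h=(1+x^2)^{-1}$. Small perturbations of $\cos\omega$ have interior modes. The mode polynomial has degree $2r$, so it is solvable for $r\le2$. In the variable $z=e^{i\omega}$, a M\"obius function of $x$, it is a general combination of the monomials $z^j$ with $0\le j\le2r$ and $j\ne r$. For $r\ge3$ its group is $S_{2r}$, by (U).

Theorem~\ref{thm:one}(i) gives the classification. The line used in its proof locates the mode polynomial at a polynomial rate, since the log-density is analytic on the circle. Theorem~\ref{thm:obstruction} therefore gives the remaining negative statements. For the matching upper bound, add the envelopes from Theorem~\ref{thm:one}(ii) on two half-circles.

\emph{Fisher--Bingham.} The case $n=1$ is (a) with $r=2$. For $n\ge2$, let $A=\operatorname{diag}(0,1,\dots,n)$ and $b=(b_0,\dots,b_n)$ with $b_n\ne0$. There is a unique $\nu>n$ with
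\begin{equation}\label{eq:secular}
\sum_{i=0}^n\frac{b_i^2}{(\nu-i)^2}=1.
\end{equation}
Put $\mu=(\nu I-A)^{-1}b\in\Sph^n$. On the sphere,
\[
2b^\top x+x^\top Ax=\text{const}-(x-\mu)^\top(\nu I-A)(x-\mu).
\]
At the parameter $\kappa(A,b)$ we thus have $X-\mu=O_{\mathbf P}(\kappa^{-1/2})$. Hence $b^\top X+X^\top AX$ converges to $\nu$ at that rate.

Clear denominators in $1,\nu^{-2},\dots,(\nu-n)^{-2}$. The resulting polynomials satisfy the hypotheses of (U) with $m=2n+2$, because $\nu^2-(\nu-1)^2=2\nu-1$. So \eqref{eq:secular} has group $S_{2n+2}$ over $\C(b_0^2,\dots,b_n^2)$. Over the abelian extension $\C(b)$, the group still contains $A_{2n+2}$, which is transitive and unsolvable. Restrict $b$ to a real line using (B), and apply Theorem~\ref{thm:obstruction}.

\emph{Bingham.} For $n\ge4$, take $A=\operatorname{diag}(0,1,\dots,n)+bb^\top$. At the parameter $\kappa A$, the statistic $X^\top AX$ is within $O_{\mathbf P}(1/\kappa)$ of the largest eigenvalue of $A$. The characteristic equation is $\sum_ib_i^2/(\nu-i)=1$. The same argument shows that its group contains $A_{n+1}$, and Theorem~\ref{thm:obstruction} applies.

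For $n\le3$, the eigenvalues of $A$ are found by radicals, and an orthonormal eigenbasis by elimination and Gram--Schmidt. The sampler of Kent, Ganeiber and Mardia \cite{KGM} is then tuned by an equation of degree at most $n+1\le4$. Its proposal is a normalised Gaussian vector and its test is elementary. Its acceptance probability is bounded below in terms of $n$ alone \cite{PowerB}.
\end{proof}

\subsection{Free set-up}

For the families \eqref{eq:family}, the obstruction lies entirely in the set-up. Once the roots of $P_\theta$ are supplied, the envelope in the proof of Theorem~\ref{thm:one} gives bounded expected cost per draw. In two dimensions the cost per draw can itself be unbounded.

\begin{thm}\label{thm:free}
Let
\[
p_\kappa(x,y)\propto\exp\left(-\kappa(xe^x-y-e^y)^2\right),\qquad(x,y)\in[0,1]\times[-1,1].
\]
For each $\kappa\ge1$, choose any exact elementary generator of $p_\kappa$, with arbitrary real constants. Its expected cost tends to infinity with $\kappa$.
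\end{thm}

\begin{proof}
\emph{Extracting a curve.} Write $\Phi(x,y)=xe^x-y-e^y$. The curve $\Phi=0$ is a graph over $[0,1]$ with $|y|<1$, and $|\partial_y\Phi|$ is bounded above and below on the rectangle. Thus $\Phi\to0$ in probability, while the density of the first coordinate is bounded uniformly in $\kappa$.

Suppose that the expected cost is bounded along a sequence $\kappa\to\infty$. Argue as in Theorem~\ref{thm:obstruction} and pass to a subsequence. We obtain a fixed pair of formulas $E=(E_1,E_2)$ in $s$ uniforms and $\kappa$-dependent constants, and sets $U_\kappa\subset[0,1]^s$ of measure bounded below, on which $E$ is the output and $|\Phi(E)|\le\varepsilon_\kappa\to0$.

Let $W_\kappa$ be the subset of $[0,1]^s$ where $E$ is defined, lies in the rectangle and satisfies this inequality. These sets belong to one definable family. Their boundaries therefore meet only $O(N^{s-1})$ cubes of a grid of mesh $1/N$, uniformly in $\kappa$ \cite{YC}. For a large fixed $N$, some cube inside $W_\kappa$ meets $U_\kappa$ in a set of measure bounded below. Since the first coordinate has bounded density, the oscillation of $E_1$ on this cube is bounded below. The same then holds on some segment of the cube parallel to a coordinate axis.

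Treat the other uniforms as constants, and call the remaining one $u$. Along a further subsequence, the values of $E_1$ on these segments cover a fixed open interval. Take $a_0$ in that interval. Definable choice gives constants $c(t)$ and a germ $u(a,t)\in\K$ such that
\[
E_1=a,\qquad E_2\in\cO,\qquad v(\Phi(E))>0.
\]
In particular $u'\ne0$. The residues $x=a$, $y=\bar E_2$, $X=e^x$ and $Y=e^y$ are non-constant, and
\begin{equation}\label{eq:curve}
xX=y+Y.
\end{equation}

\emph{The residue tower.} Starting from $\cC$, adjoin $\tau_1=u$, then the transcendental operations of $E$ in order, and then $e^{E_1}$ and $e^{E_2}$. Take the algebraic closure in $\K$ after each step. This gives fields $\cC=L_0\subset L_1\subset\cdots$, whose generators $\tau_j$ satisfy linear equations as in \eqref{eq:tower} for the derivation $\dd/\dd u$. Their residue fields $\C=k_0\subset k_1\subset\cdots$ are algebraically closed, and each step has transcendence degree at most one \cite[\S3.4]{EP}.

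Let $j_0$ be the first index with $k_{j_0}\ne\C$, and choose $z\in L_{j_0}\cap\cO$ with non-constant residue. By \eqref{eq:commute}, $z'$ is a unit of $\cO$. The derivation $\partial=\dd/\dd z$ therefore preserves $\cO$ and induces $\dd/\dd\bar z$ on residues. It also preserves $L_j$ for $j\ge j_0$, and $\partial\tau_j$ is affine in $\tau_j$ over $L_{j-1}$ for $j>j_0$.

Suppose that $j>j_0$ and $k_j\ne k_{j-1}$, so that $L_{j-1}(\tau_j)$ already has new residues. For each $\alpha\in L_{j-1}$, the value $v(\tau_j-\alpha)$ lies in the value group of $L_{j-1}$. Otherwise, that group being divisible, distinct monomials in $\tau_j-\alpha$ would have distinct values, and there would be no new residue. Now factorise an element with a new residue into linear factors, and scale each factor to a unit. Some unit $\tau=(\tau_j-\alpha)/\beta$, with $\alpha,\beta\in L_{j-1}$, must have $\bar\tau\notin k_{j-1}$.

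We have $\partial\tau=A\tau+B\in\cO$ for some $A,B\in L_{j-1}$. Both $A$ and $B$ lie in $\cO$, since otherwise rescaling would give a linear equation for $\bar\tau$ over $k_{j-1}$. Thus $k_j$ is algebraic over $k_{j-1}(\bar\tau)$, and $\partial\bar\tau=\bar A\bar\tau+\bar B$.

Only finitely many residues are involved, and they are analytic on a common interval \cite{DM}. Solve each linear equation there by two quadratures. This places $x,y,X,Y$ in a tower $\C=M_0\subset M_1\subset\cdots$ of differential fields with constant field $\C$. Each $M_j$ is the algebraic closure of $M_{j-1}(\tau)$, where $\tau$ is transcendental and either $\partial\tau$ or $\partial\tau/\tau$ lies in $M_{j-1}$.

\emph{Descent.} Take the least $j$ with $x,y,X,Y\in M_j$; then $j\ge1$. Let $\delta$ be the derivation of $M_j$ over $M_{j-1}$ with $\delta\tau=1$ in the first case and $\delta\tau=\tau$ in the second. It commutes with $\partial$. As $\partial X/X=\partial x$ and $\partial Y/Y=\partial y$, the quantities
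\[
\alpha=\delta X/X-\delta x,\qquad\beta=\delta Y/Y-\delta y
\]
are complex numbers. Regard $x,y,X,Y,\tau$ as functions on a smooth projective curve over $M_{j-1}$.

In the first case, $\dd X/X=\dd(x+\alpha\tau)$ is exact and has no simple poles. So $X$ has no zeros or poles, giving $\delta X=0$ and $\delta x=-\alpha$. Likewise $\delta Y=0$ and $\delta y=-\beta$. Applying $\delta$ to \eqref{eq:curve} gives $\alpha X=\beta$, whence $\alpha=\beta=0$.

In the second case, $\dd x=\dd X/X-\alpha\,\dd\tau/\tau$ has at most simple poles. So $x$ has no poles, giving $\delta x=0$ and $\delta X=\alpha X$. Likewise $\delta y=0$ and $\delta Y=\beta Y$. Now \eqref{eq:curve} gives $\alpha y=(\beta-\alpha)e^y$, and again $\alpha=\beta=0$.

In both cases $\delta$ annihilates $x,y,X,Y$. They therefore lie in $M_{j-1}$, contrary to the choice of $j$.
\end{proof}

\subsection{Comments and outlook}

\begin{enumerate}
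\item Power \cite{PowerB} asks whether the Fisher--Bingham family admits a rejection sampler with a parameter-free acceptance bound. Theorem~\ref{thm:directional} shows that, for $n\ge2$, no such sampler can be tuned in closed form. If the proposal is tuned and drawn at bounded elementary cost, then the acceptance probability has infimum zero, however the test is evaluated. Samplers which first solve \eqref{eq:secular} numerically are not excluded.

\item This conclusion is unchanged if polynomial equations of degree at most $2n+1$ are solved at unit cost, and so if symmetric matrices of order $n+1$ are diagonalised at unit cost. Here $H=A_{2n+2}$ is simple, and a call to the solver adds to \eqref{eq:tower} a Galois step $K'/K$ of degree less than $|H|$. By simplicity, $\Gal(K'F/K')$ still contains $H$. The group $H$ permutes the fewer than $|H|$ extensions of $v$ from $KF$ to $K'F$. It commutes with $\Gal(K'F/KF)$, which is transitive on them. The stabiliser of $v$ is therefore normal in $H$, of index less than $|H|$, and so equals $H$. The rest of the proof of Theorem~\ref{thm:limit}(i) is unchanged.

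\item The growth $\log\log\kappa$ is negligible at ordinary precision. The practical content of Theorem~\ref{thm:one} is that one Galois group determines whether a search for a closed-form tuning, such as \eqref{eq:UW}, can succeed.

\item Two questions remain open. For general elementary generators we prove that the cost diverges, but give no rate; we expect that $\exp$ and $\log$ cannot improve on $\log\log\kappa$. We also do not know a general converse to Theorem~\ref{thm:obstruction} for multivariate algebraic exponential families.
\end{enumerate}

\section{Acknowledgements}

The question was suggested by the role of \eqref{eq:UW} in \cite{Power}, and the logarithmic coordinates follow the hyperbolic coordinate used there. Several other devices are borrowed. The persistence of $H$ along an elementary tower is the classical argument of Liouville and Picard--Vessiot theory \cite{Khovanskii}. Comparing valuations on a polynomial of least degree goes back to MacLane \cite{MacLane}. Cutting the line into pieces on which a polynomial resembles a monomial is standard in harmonic analysis \cite{CRW}, and the descent in Theorem~\ref{thm:free} adapts the method of Rosenlicht \cite{Rosenlicht}.

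\end{document}
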